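\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}

\title{Physics-Informed Neural Networks: Periodic Activations Save One Dimension of Width Exactly for Dispersive Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinusoidal activations often outperform Tanh in Physics-Informed Neural Networks (PINNs), but it is unclear which equations need them and how large the benefit can be. We determine, up to logarithms, the width that a two-layer network needs to represent the propagating solutions of any constant-coefficient linear PDE at frequency $\kappa$. Sine needs width $\kappa^D$, where $D$ is the dimension of the real characteristic set. Tanh, Softplus, GELU and all other non-oscillatory activations need width $\kappa^{D^*}$ when their weights are polynomially bounded, where $D^*$ is the dimension of the cone over that set. For the Helmholtz equation in $\R^d$ these widths are $\kappa^{d-1}$ and $\kappa^d$, while for the wave equation they coincide. For powers of ReLU and for Arctan, the lower bound holds with unrestricted weights. For Tanh it does not: Tanh can match the width of Sine, and on a dispersive equation weights of size $\exp(\kappa^{1+o(1)})$ are necessary and sufficient for this. The lower bounds follow from a direct-sum theorem, which shows that the costs of plane waves travelling in different directions add up.
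\end{abstract}

\section{Introduction}

PINNs \cite{raissi} solve a differential equation by fitting a neural network $\hat u$ to it. For an equation $\mathcal D[u]=0$ on $\Omega\subset\R^d$ with boundary condition $\mathcal B[u]=g$, training minimizes a sampled version of
\begin{equation}\label{eq:loss}
\mathcal L(\hat u)=\|\mathcal D[\hat u]\|_{L^2(\Omega)}^2+\|\mathcal B[\hat u]-g\|_{L^2(\partial\Omega)}^2 .
\end{equation}
Hosseini Dashtbayaz, Farhani, Wang and Ling \cite{source} asked which widths and activation functions allow the residual loss to be minimized. Their analysis of two-layer networks recommends a width of at least $N$, the number of collocation points, and an activation whose $k$-th derivative is bijective, where $k$ is the order of $\mathcal D$. They attribute the success of Sine to its being bijective on the range of its inputs.

Fitting $N$ collocation points does not by itself solve the equation \cite{doumeche}. We therefore ask their question for the loss in Eq.~\ref{eq:loss}, in the oscillatory regime for which periodic activations are used. Consider the Helmholtz equation $\Delta u+\kappa^2u=0$. A grid that resolves the wavelength has $N\asymp\kappa^d$ points, but about $\kappa^{d-1}$ plane waves span the propagating solutions. A plane wave costs one Sine neuron or about $\kappa$ Tanh neurons. The issue is whether Tanh must pay this price separately for each wave. Parameter counting does not settle it, because the solutions have only about $\kappa^{d-1}$ degrees of freedom.

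Our contributions are as follows. (1) We prove that $M$ plane waves in separated directions need $\gtrsim M\kappa/B$ non-oscillatory neurons when the weights are at most $e^B$. They need $\gtrsim M\kappa$ neurons of rational type, whatever the weights. (2) We deduce the width exponent for every constant-coefficient equation. Sine gains a factor $\kappa$, up to logarithms, precisely when the equation is dispersive. For Helmholtz, the usual activations thus need width about $N$, and Sine needs $N^{1-1/d}$. (3) We show that the weight restriction cannot be removed for Tanh, by constructing a network in which all the plane waves share their neurons.

\section{Related Works}

\subsection{Wide Neural Networks}
Lower bounds on the width of two-layer networks commonly count ridge directions \cite{maiorov,eldan}, parameters \cite{meir}, or oscillations along a line \cite{telgarsky}. For Helmholtz solutions, the first two counts give at most about $\kappa^{d-1}$ and the third gives $\kappa$. Our bound is the product of the first and the third, and it holds for explicit targets. To our knowledge, such a product bound was not known.

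The Radon transform is a standard tool for ridge functions \cite{petrushev,candes} and has been used to bound the norm of the weights \cite{ongie}. We combine it with sums of squares that vanish at prescribed nodes, a classical device in lower bounds for quadrature; see \cite{vybiral}.

\subsection{Periodic Activation Functions}
Sinusoidal networks were popularized by Sitzmann et al.\ \cite{siren}. Siegel and Xu \cite{siegel} give approximation rates for Cosine and ReLU$^k$ networks on spectral Barron spaces. Huang and Li \cite{huang} prove benefits of Sine for modular addition. That about $\kappa^{d-1}$ plane waves suffice for Helmholtz is the basis of Trefftz methods \cite{melenk,moiola}, and we claim no novelty for the bounds on Sine itself.

Building sinusoids from translates of an activation goes back to Mhaskar and Micchelli \cite{mm}. Clustered neurons with large output weights appear in \cite{mhaskar,deryck}. Those constructions pass through all polynomials of a given degree, which here costs at least $\kappa^d$ neurons.

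\subsection{Physics-Informed Neural Networks}
Wong et al.\ \cite{wong} explain the advantage of sinusoidal features through initialization, and Zhang et al.\ \cite{zhang} trace the difficulty of high frequencies to ill-conditioning. Our lower bounds concern every network of a given size, so they apply to any initialization and any optimizer.

\section{Width Needed to Minimize the Residual Loss}

This section states the lower bound and its consequence for PDEs. All proofs are in the Appendix.

\subsection{Notation and Setup}
Let $d\ge2$, let $\Omega$ be the unit ball of $\R^d$, and let $\Sp$ be the unit sphere with its uniform probability measure $d\omega$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. A network of width $m$ is
\[
\hat u(x)=a_0+\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),
\]
and its \emph{weights} are the $a_j$, the $b_j$ and the entries of the $w_j$. The frequency $\kappa$ is always sufficiently large. Constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on $d$, $\sigma$ and the quantities described as fixed. They never depend on $\kappa$, the network, the weight bound or the target.

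\begin{definition}
A smooth non-polynomial $\sigma$ is \emph{non-oscillatory} if, for some $A\ge1$,
\begin{equation}\label{eq:symbol}
|\sigma^{(j)}(t)|\le A^{j+1}j!\,(1+|t|)^{A-j}\qquad(j\ge0,\ t\in\R).
\end{equation}
A continuous $\sigma$ is of \emph{rational type} if, for some $r\ge0$, its $r$-th distributional derivative is a rational function without real poles plus finitely many Dirac masses.
\end{definition}

By Cauchy's estimates, Eq.~\ref{eq:symbol} holds if $\sigma$ is holomorphic with polynomial growth on $\{|\operatorname{Im}t|<c(1+|\operatorname{Re}t|)\}$. This covers Tanh, Sigmoid, Softplus, SiLU, GELU, the Gaussian, Arctan and their antiderivatives. ReLU, its integer powers, Arctan and their antiderivatives are of rational type. We treat three cases, each with a number $\gamma$ that measures the worth of one neuron.
\begin{itemize}
\item[(A)] $\sigma$ is continuous and the weights are arbitrary. Put $\gamma=1$ and $r=0$.
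\item[(R)] $\sigma$ is of rational type and the weights are arbitrary. Put $\gamma=1/\kappa$, with $r$ as above.
\item[(N)] $\sigma$ is non-oscillatory and the weights are at most $e^B$ in absolute value, where $B\ge\log\kappa$. Put $\gamma=B/\kappa$ and $r=0$.
\end{itemize}
A subset of $\Sp$ is \emph{separated} if its points are at least $\Delta/\kappa$ apart, where $\Delta=\Delta(d)$ is chosen in Appendix~\ref{app:lower}. A neuron with $w_j\ne0$ can be written as $h(\omega\cdot x)$ in two ways, with $\omega=\pm w_j/|w_j|$ and $h(t)=a_j\sigma(\pm|w_j|t+b_j)$. We call these pairs $(\omega,h)$ the \emph{profiles} of the network. Finally, $n=\lfloor\kappa/10\rfloor$.

\subsection{Plane Waves and Two-layer Networks}
The first lemma gives a polynomial mask that turns every neuron into a polynomial of low degree. If the network is narrow, the mask is close to one for most directions and offsets.

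\begin{lemma}\label{lem:mask}
In each of the three cases, for every network of width $m$ there is a polynomial $Q(\omega,t)$, of degree at most $2n$ in each of $\omega$ and $t$, with the following properties.
\begin{enumerate}
\item $0\le Q\le1$ on $\Sp\times[-1,1]$, and for every separated set $\{\omega_l\}$,
\[
\sum_l\int_{-1}^1\bigl(1-Q(\omega_l,t)\bigr)\,dt\lesssim\gamma m .
\]
\item For every profile $(\omega,h)$, the product $Q(\omega,t)h^{(r)}(t)$ is a polynomial in $t$ of degree at most $\kappa/2$. In case (N), this holds on $[-1,1]$ up to a uniform error $e^{-(d+2)B}$.
\end{enumerate}
\end{lemma}

Waves of frequency $\kappa$ are far from such polynomials. The mask therefore yields a test function that detects the target and ignores the network.

\begin{theorem}[Direct sum]\label{thm:direct}
Fix $\Gamma\ge1$. Let
\[
u(x)=\sum_{l=1}^M c_l\cos(\rho_l\,\omega_l\cdot x+\beta_l),\qquad c_1\ge\dots\ge c_M\ge0,\quad \kappa\le\rho_l\le\Gamma\kappa,
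\]
where the $2M$ points $\pm\omega_l$ are separated and the phases are arbitrary. In cases (A) and (R), every network of width $m$ satisfies
\[
\|u-\hat u\|\ \ge\ c\,\Bigl(\sum_{l>C\gamma m}c_l^2\Bigr)^{1/2}.
\]
In case (N), the same holds with $e^{-B}$ subtracted from the right side.
\end{theorem}

\begin{remark}
Up to constants, $m$ neurons of rational type do no better than keeping the $Cm/\kappa$ largest waves. For polynomial weights, the conclusion in case (N) is sharp up to logarithms, since Lemma~\ref{lem:oned} represents each wave with $O(\kappa\log^2\kappa)$ neurons. Case (A) is the familiar count of directions.
\end{remark}

\subsection{Width of PINNs for Linear Equations}
Fix a nonzero real polynomial $P$ and $R\ge1$. Put $\mathcal D=P(\nabla/\kappa)$ and
\[
\Sigma=\{\xi\in\R^d:\ P(i\xi)=0,\ |\xi|\le R\}.
\]
The \emph{propagating solutions} of $\mathcal D[u]=0$ are the functions $u=\operatorname{Re}\int_\Sigma e^{i\kappa\xi\cdot x}\,d\mu(\xi)$, where $\mu$ is a complex measure of total variation at most $\kappa^d$. Set
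\[
D=\dim\Sigma,\qquad D^*=\dim\{t\xi:\ t\ge0,\ \xi\in\Sigma\},
\]
and assume $D\ge1$. Then $D^*\in\{D,D+1\}$. We call the equation \emph{dispersive} if $D^*=D+1$.

\begin{definition}
Fix an integer $k\ge0$ and a number $s>0$. Width $m$ \emph{suffices} if every propagating solution is within $\kappa^{-s}$, in $C^k(\overline\Omega)$, of a network of width at most $m$. Width $m$ is \emph{necessary} if some propagating solution $u$ with $\|u\|\lesssim1$ satisfies $\|u-\hat u\|\ge c$ for all networks of width less than $m$.
\end{definition}

A sufficient width makes the residual and boundary losses polynomially small. Below a necessary width, even constant accuracy is impossible.

\begin{theorem}\label{thm:pde}
For every such equation, the following hold.
\begin{enumerate}
\item For Sine, width $c\kappa^D$ is necessary. Width $C\kappa^D$ suffices, with weights at most $\kappa^C$ and $\mathcal D[\hat u]=0$ exactly.
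\item For every non-oscillatory activation, width $C\kappa^{D^*}\log^2\kappa$ suffices, with weights at most $\kappa^C$.
\item Width $c\kappa^{D^*-1}$ is necessary in case (A), width $c\kappa^{D^*}$ in case (R), and width $c\kappa^{D^*}/B$ in case (N).
\end{enumerate}
\end{theorem}

With polynomial weights, the width is therefore $\kappa^{D}$ for Sine and $\kappa^{D^*+o(1)}$ for every non-oscillatory activation. By using an inscribed and a circumscribed ball, the same statements hold on any bounded domain.

\section{On the Choice of Activation Function}

Arctan and Tanh have similar graphs, so one might expect the lower bound for Arctan to hold for Tanh with unrestricted weights too. It does not.

\begin{theorem}\label{thm:tanh}
For Tanh, Sigmoid and Softplus, width $C\kappa^D\log^2\kappa$ suffices, with weights at most $\exp(C\kappa\log^3\kappa)$.
\end{theorem}

The tails of these activations supply real exponentials $e^{w\cdot x}$. We place the weights $w$ on real analytic curves whose complex continuations pass very close to curves in $i\kappa\Sigma$. One set of nodes on a real curve then reaches a whole curve of plane waves by extrapolation.

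For a dispersive equation, Theorem~\ref{thm:tanh} is nearly optimal in both respects. No activation allows width $o(\kappa^D)$, and width $O(\kappa^D\log^2\kappa)$ forces $B\gtrsim\kappa/\log^2\kappa$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Activation & Weights & Non-dispersive & Dispersive\\
\midrule
Sine & polynomial or unrestricted & $\kappa^D$ & $\kappa^D$\\
Tanh, Softplus, GELU & polynomial & $\kappa^D$ & $\kappa^{D+1}$\\
Arctan & polynomial or unrestricted & $\kappa^D$ & $\kappa^{D+1}$\\
Tanh, Softplus & $\exp(C\kappa\log^3\kappa)$ & at most $\kappa^D$ & $\kappa^D$\\
\bottomrule
\end{tabular}
\caption{Width needed for the propagating solutions, up to logarithmic factors.}
\label{tab}
\end{table}

Bijectivity of $\sigma^{(k)}$ does not decide between these exponents. A $k$-fold antiderivative of $\arctan+\pi/2$ meets the assumptions of \cite{source}, and it needs width $c\kappa^{D^*}$ for any weights. The activation $2t^{k+1}/(k+1)!+\sin t$ also has a bijective $k$-th derivative, but it attains $O(\kappa^D)$, because its $(k+2)$-th finite difference is a sinusoid.

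\section{Examples}
We apply the results to the types of equation considered in \cite{source}. Time counts as one of the $d$ variables.

\subsection{Transport and Wave Equations}
The characteristic set is a hyperplane for the transport equation and a cone for the wave equation. In both cases $D=D^*=d-1$. For the class of propagating solutions, Sine saves at most a logarithmic factor over Tanh.

\subsection{Helmholtz Equation}
Here $\Sigma=\Sp$, so $D=d-1$ and $D^*=d$. The gap appears in the loss itself, even for constant boundary data. Let
\[
u(x)=\kappa^{(d-1)/2}\int_{\Sp}\cos(\kappa\,\omega\cdot x)\,d\omega,
\]
which equals $\sqrt\kappa J_0(\kappa|x|)$ when $d=2$. Its impedance datum $g=\partial_nu-i\kappa u$ is a constant, of size $O(\kappa)$ by the Bessel asymptotics. Consider the loss
\[
\mathcal L(\hat u)=\kappa^{-2}\|\Delta\hat u+\kappa^2\hat u\|^2+\kappa^{-2}\|\partial_n\hat u-i\kappa\hat u-g\|_{L^2(\partial\Omega)}^2
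\]
for networks in $H^2(\Omega)$. The zero network has loss $O(1)$.

\begin{corollary}\label{cor}
We have $\mathcal L(\hat u)\ge c$ whenever $m\le c\kappa^{d-1}$ in case (A), $m\le c\kappa^d$ in case (R), or $m\le c\kappa^d/B$ in case (N). The sufficient widths of Theorems~\ref{thm:pde} and~\ref{thm:tanh} attain $\mathcal L(\hat u)\le\kappa^{-s}$.
\end{corollary}

\subsection{Klein-Gordon Equation}
For the linear equation $u_{tt}-\Delta u+\kappa^2u=0$ and $R>1$, the set $\Sigma$ is part of a hyperboloid. Again $D=d-1$ and $D^*=d$. Adding a zeroth-order term to the wave equation thus raises the width exponent of Tanh with polynomial weights, and leaves that of Sine unchanged.

\section{Conclusion}
For two-layer networks with polynomial weights, dispersion determines whether Sine lowers the width exponent of a constant-coefficient equation. When it does, the gain is one full power of the frequency. Activations of rational type cannot recover this gain, and Tanh recovers it only with exponentially large weights. We have not determined whether the bound $\kappa^{D^*}/B$ is sharp for Tanh between the polynomial and exponential regimes. Deeper networks, non-linear equations and training dynamics are also outside our results, so they do not by themselves explain the three-layer experiments of \cite{source}.

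\appendix

\section{Proofs of Lemma \ref{lem:mask} and Theorem \ref{thm:direct}}\label{app:lower}

We use two classical results.

\paragraph{Range of the Radon transform} (Helgason and Ludwig; see \cite[Section II.4]{natterer}). Let $G\in C^\infty(\Sp\times\R)$ vanish for $|t|\ge1$ and satisfy $G(-\omega,-t)=G(\omega,t)$. Suppose that, for every $j\ge0$, the moment $\int G(\omega,t)t^j\,dt$ is the restriction of a homogeneous polynomial of degree $j$. Then $G$ is the Radon transform of a smooth $\varphi$ supported in $\overline\Omega$. Consequently, for continuous $h$,
\begin{equation}\label{eq:radon}
\int_\Omega\varphi(x)h(\omega\cdot x)\,dx=\int G(\omega,t)h(t)\,dt,
\qquad
\|\varphi\|^2=C_d\iint|\widehat G(\omega,\rho)|^2|\rho|^{d-1}\,d\rho\,d\omega,
\end{equation}
where $\widehat G$ is the Fourier transform in $t$.

\paragraph{Localized kernels} \cite[Section 2.6]{daixu}. There is a real positive semidefinite kernel $\mathcal K$ on $\Sp$, polynomial of degree at most $n$ in $\omega\cdot\omega'$, with
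\[
\mathcal K(\omega,\omega)=1,\qquad|\mathcal K(\omega,\omega')|\lesssim(1+n|\omega-\omega'|)^{-d}.
\]
It is a smoothly truncated sum of zonal harmonics, divided by its diagonal value.

\medskip
Write $\mathcal K(\omega,\omega')=e(\omega)\cdot e(\omega')$, where $e(\omega)$ is a unit vector whose entries are polynomials of degree at most $n$. On a separated set, the off-diagonal entries in each row of the Gram matrix have absolute sum $\lesssim\sum_{j\ge1}j^{d-2}(j\Delta)^{-d}$. Choose $\Delta$ to make this at most $1/2$. The spectrum of the Gram matrix then lies in $[1/2,3/2]$, so
\begin{equation}\label{eq:bessel}
\sum_l e(\omega_l)e(\omega_l)^\top\preceq\tfrac32 I .
\end{equation}
Applying the inverse Gram matrix to the functions $\mathcal K(\cdot,\omega_l)$ gives polynomials $K_l$ of degree at most $n$ with $K_l(\omega_{l'})=\delta_{ll'}$. We have $\sum_l|\mathcal K(\omega,\omega_l)|\lesssim1$ and $\int|\mathcal K(\omega,\omega_l)|\,d\omega\lesssim\kappa^{1-d}$. By Cauchy--Schwarz,
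\begin{equation}\label{eq:lagrange}
\Bigl\|\sum_l\alpha_lK_l\Bigr\|_{L^2(\Sp)}\lesssim\kappa^{(1-d)/2}|\alpha|,
\qquad
\Bigl\|\sum_l\alpha_lK_l\Bigr\|_{L^\infty(\Sp)}\lesssim|\alpha|,
\end{equation}
where $|\alpha|$ is the Euclidean norm.

\begin{proof}[Proof of Lemma \ref{lem:mask}]
\emph{Case (A).} Let $\Pi$ be the orthogonal projection onto the span of the vectors $e(\omega)$, over all profiles $(\omega,h)$. Put $Q=1-|\Pi e(\omega)|^2$. This vanishes in the direction of every profile. By Eq.~\ref{eq:bessel}, $\sum_l(1-Q(\omega_l))\le\frac32\operatorname{rank}\Pi\le3m$.

\emph{Case (R).} Put
\[
f(\theta)=(2n+1)^{-1/2}\bigl(1,\sqrt2\cos\theta,\sqrt2\sin\theta,\dots,\sqrt2\cos n\theta,\sqrt2\sin n\theta\bigr).
\]
For real $\theta$ this is a unit vector, and $\int_{-\pi}^\pi ff^\top d\theta=\frac{2\pi}{2n+1}I$. Let $p\ge1$ bound the orders of the poles of $\sigma^{(r)}$. Let $V$ be the real span of the real and imaginary parts of
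\[
e(\omega)\otimes f^{(j)}(\theta_*),\qquad0\le j<p .
\]
Here $(\omega,h)$ runs over the profiles, and $\theta_*$ runs over the complex numbers for which $\cos\theta_*$ is a pole or the location of a Dirac mass of $h^{(r)}$. By periodicity, $\dim V\lesssim m$. For an orthonormal basis $\{v_i\}$ of $V^\perp$, define
\[
Q(\omega,\cos\theta)=\sum_i\bigl(v_i\cdot(e(\omega)\otimes f(\theta))\bigr)^2 .
\]
The reflection that changes the signs of the sine coordinates preserves $V$. The right side is therefore even in $\theta$, and defines a polynomial of the required degrees. For real $\theta$ it equals $1-|\Pi_V(e(\omega)\otimes f(\theta))|^2$. By Eq.~\ref{eq:bessel},
\[
\sum_l\int_{-1}^1(1-Q(\omega_l,t))\,dt\le\frac32\cdot\frac{2\pi}{2n+1}\dim V\lesssim\frac m\kappa .
\]
For a profile $(\omega,h)$, the function $Q(\omega,\cos\theta)$ vanishes to order at least $2p$ at each corresponding $\theta_*$. Hence $Q(\omega,t)$ vanishes to order at least $p$ at $\cos\theta_*$. It cancels every pole and Dirac mass of $h^{(r)}$, leaving a polynomial of degree at most $2n+O(1)\le\kappa/2$.

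\emph{Case (N).} Let $\nu=\lceil C_1B\rceil\ge2$, with $C_1$ chosen below. If $\nu>n$, then $\gamma\gtrsim1$ and the mask of case (A) works. Otherwise put $L=\lfloor n/\nu\rfloor\asymp\kappa/B$. Let $J$ be the probability density on $[-\pi,\pi]$ proportional to
\[
\Bigl(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Bigr)^{2\nu}.
\]
It is an even trigonometric polynomial of degree at most $n$. The ratio in parentheses is at least $2/\pi$ for $|\theta|\le\pi/L$, and its modulus is at most $\min(1,\pi/(L|\theta|))$. Therefore
\begin{equation}\label{eq:moment}
\int_{-\pi}^\pi J(\theta)|\theta|^\nu d\theta\le\frac{4(\pi/L)^{\nu+1}}{2(\pi/L)(2/\pi)^{2\nu}}\le2(8/L)^\nu .
\end{equation}
By Jensen's inequality, also $\int J(\theta)|\theta|\,d\theta\le16/L$.

Put $\ell=48/L$. The \emph{centre} of a profile $h(t)=a\sigma(\lambda t+b)$ is $t_*=-b/\lambda$. For $y\in[-1,1]$, let $\Pi_y$ project onto the span of the vectors $e(\omega)$, over the profiles with $|y-t_*|<A\ell$. Define
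\[
Q_y(\omega)=1-|\Pi_ye(\omega)|^2,\qquad
Q(\omega,\cos\theta)=\int_{-\pi}^\pi Q_{\cos\alpha}(\omega)J(\theta-\alpha)\,d\alpha .
\]
This is even in $\theta$, has the required degrees and takes values in $[0,1]$. Using Eq.~\ref{eq:bessel} and $|\sin\theta|\le|\sin\alpha|+|\theta-\alpha|$, we get
\[
\sum_l\int_{-1}^1(1-Q(\omega_l,t))\,dt
\le\frac32\int_{-\pi}^\pi\operatorname{rank}\Pi_{\cos\alpha}\Bigl(|\sin\alpha|+\frac{16}L\Bigr)d\alpha
\le3m\Bigl(4A\ell+\frac{32\pi}L\Bigr)\lesssim\frac{mB}\kappa .
\]

Now fix a profile $(\omega,h)$. By Eq.~\ref{eq:symbol}, for $y\in[-1,1]$,
\[
|h^{(j)}(y)|\le S\,j!\,(A/|y-t_*|)^j,\qquad S=A|a|(1+|\lambda|+|b|)^A\le e^{C_2B}.
\]
Suppose $|y-t_*|\ge A\ell$, and let $T_y$ be the Taylor polynomial of $h$ at $y$ of degree $\nu-1$. The $j$-th Taylor coefficient is at most $S\ell^{-j}$. It follows that
\[
|h(t)-T_y(t)|\le3S\,(2|t-y|/\ell)^\nu\qquad(|t|\le1).
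\]
For $|t-y|\le\ell/2$, this comes from summing the tail of the Taylor series. For $|t-y|>\ell/2$, it comes from $|h|\le S$ and a termwise bound on $T_y$. The function
\[
\int_{-\pi}^\pi Q_{\cos\alpha}(\omega)\,T_{\cos\alpha}(\cos\theta)\,J(\theta-\alpha)\,d\alpha
\]
is a polynomial in $t=\cos\theta$ of degree at most $2n$. Moreover, $Q_{\cos\alpha}(\omega)=0$ unless $|\cos\alpha-t_*|\ge A\ell$. By Eq.~\ref{eq:moment}, this polynomial differs from $Q(\omega,t)h(t)$ by at most $6S(16/(L\ell))^\nu=6S\,3^{-\nu}$. For large $C_1$, this is at most $e^{-(d+2)B}$.
\end{proof}

Fix a smooth $\chi\ge0$ supported in $(-\frac12,\frac12)$ with $\int\chi=1$. We write $O(\kappa^{-\infty})$ for a quantity that is $O(\kappa^{-j})$ for every $j$.

\begin{lemma}\label{lem:g}
For $\kappa\le\rho\le\Gamma\kappa$, there is a smooth $g_\rho$, supported in $[-1,1]$ and orthogonal to all polynomials of degree at most $\kappa/2$, such that $g_\rho=\chi e^{-i\rho t}+O(\kappa^{-\infty})$ in every $C^j$ norm.
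\end{lemma}

\begin{proof}
Let $q$ have degree at most $\kappa/2$, and let $\|q\|_\infty$ be its maximum modulus on $[-1,1]$. Write $q(\cos\theta)=\sum_{|j|\le\kappa/2}q_je^{ij\theta}$, so that $|q_j|\le\|q\|_\infty$. On $[\pi/3,2\pi/3]$, the phase $j\theta-\rho\cos\theta$ has derivative at least $(\sqrt3-1)\kappa/2$ and higher derivatives $O(\kappa)$. Repeated integration by parts gives
\[
\int\chi e^{-i\rho t}q\,dt=O(\kappa^{-\infty})\|q\|_\infty .
\]
Choose a smooth $0\le\zeta\le1$, supported in $[-1,1]$ and equal to one for $|t|\le1-\kappa^{-2}$, with $\zeta^{(j)}=O(\kappa^{2j})$. By Markov's inequality, $|q|\ge\|q\|_\infty/2$ on an interval of length $\kappa^{-2}$ where $\zeta=1$. Hence $\|q\|_\infty^2\le4\kappa^2\int\zeta|q|^2$.

Let $q_*$ be the polynomial of degree at most $\kappa/2$ with $\int\zeta q_*q=\int\chi e^{-i\rho t}q$ for all such $q$. Taking $q=\overline{q_*}$ gives $\|q_*\|_\infty=O(\kappa^{-\infty})$. Markov's inequality gives the same for its derivatives. Put $g_\rho=\chi e^{-i\rho t}-\zeta q_*$.
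\end{proof}

\begin{lemma}\label{lem:test}
Let $Q$ be the mask of $\hat u$. Let $F(\omega,t)=\sum_lY_l(\omega)g_{\rho_l}(t)$, where the $Y_l$ are polynomials of degree at most $n$. Suppose that, for all complex $|\alpha_l|\le1$, the sum $\sum_l\alpha_lY_l$ has norm at most $\Lambda_2$ in $L^2(\Sp)$ and at most $\Lambda_\infty$ in $L^\infty(\Sp)$. Put
\[
I(\omega,h)=\kappa^{-r}\int Q(\omega,t)F(\omega,t)h^{(r)}(t)\,dt,
\]
in the sense of distributions. Then there is $\varphi$ with $\|\varphi\|\lesssim\kappa^{(d-1)/2}\Lambda_2$ such that, for all $\omega$ and all continuous $h$,
\begin{equation}\label{eq:pair}
\int_\Omega\varphi(x)h(\omega\cdot x)\,dx=I(\omega,h)+I(-\omega,h(-\,\cdot\,)).
\end{equation}
Moreover, $\int\varphi\hat u=0$ in cases (A) and (R), and $|\int\varphi\hat u|\lesssim me^{-(d+2)B}\Lambda_\infty$ in case (N).
\end{lemma}

\begin{proof}
Put $H=(-\kappa^{-1}\partial_t)^r(QF)$ and $G(\omega,t)=H(\omega,t)+H(-\omega,-t)$. Since $5n\le\kappa/2$, the moments of $G$ of order $j\le3n$ vanish. For $j>3n$, the moment is a polynomial on $\Sp$ of degree at most $3n$ with the parity of $j$. It therefore extends to a homogeneous polynomial of degree $j$. The range theorem gives $\varphi$, and Eq.~\ref{eq:radon} gives Eq.~\ref{eq:pair}.

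The inequalities of Bernstein and Markov give $|\partial_t^jQ|\lesssim\kappa^j$ on $[-\frac12,\frac12]$ and $|\partial_t^jQ|\lesssim\kappa^{2j}$ on $[-1,1]$. Also, $g_\rho^{(j)}$ is $O(\kappa^j)$ everywhere and $O(\kappa^{-\infty})$ outside $[-\frac12,\frac12]$. By the product rule, $\|\partial_t^jG\|_{L^2}\lesssim\kappa^j\Lambda_2$ for $j\le d$. The bound on $\|\varphi\|$ follows from Eq.~\ref{eq:radon} and $|\rho|^{d-1}\le\kappa^{d-1}(1+|\rho/\kappa|^{2d})$.

Constants pair to zero with $\varphi$, since the zeroth moment vanishes. For a neuron with $w_j\ne0$, the two terms in Eq.~\ref{eq:pair} correspond to its two profiles. Apply part 2 of Lemma~\ref{lem:mask} and the orthogonality in Lemma~\ref{lem:g} to each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Separation gives $M\lesssim\kappa^{d-1}$. We may thus assume $m\le\kappa^d$, since otherwise the sum in the theorem is empty for large $C$. Let $\mathcal I$ be the set of $l$ with
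\[
\int_{-1}^1(1-Q(\omega_l,t))\,dt\le\frac1{4\|\chi\|_\infty}.
\]
By Lemma~\ref{lem:mask}, it omits at most $C\gamma m$ indices. Hence $E^2:=\sum_{l\in\mathcal I}c_l^2\ge\sum_{l>C\gamma m}c_l^2$, and we may assume $E>0$. For $l\in\mathcal I$, put
\[
z_l=\int Q(\omega_l,t)\,g_{\rho_l}(t)\cos(\rho_lt+\beta_l+r\pi/2)\,dt .
\]
With $Q$ replaced by one, this integral has modulus $\frac12+o(1)$. Restoring $Q$ changes it by at most $\frac14+o(1)$. So $|z_l|\ge\frac15$.

Let $K_l$ be the Lagrange polynomial of $\omega_l$ for the separated set $\{\pm\omega_1,\dots,\pm\omega_M\}$. Apply Lemma~\ref{lem:test} with $Y_l=(c_l/z_l)K_l$ for $l\in\mathcal I$. By Eq.~\ref{eq:lagrange}, we can take $\Lambda_2\lesssim\kappa^{(1-d)/2}E$ and $\Lambda_\infty\lesssim E$, so $\|\varphi\|\lesssim E$. The Lagrange property removes all cross terms in Eq.~\ref{eq:pair}, which gives
\[
\int\varphi u=\sum_{l\in\mathcal I}c_l^2(\rho_l/\kappa)^r\ge E^2 .
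\]
On the other hand, $\int\varphi\hat u$ is zero in cases (A) and (R), and is $O(e^{-2B}E)$ in case (N) because $m\le e^{dB}$. The theorem follows from $|\int\varphi(u-\hat u)|\le\|\varphi\|\,\|u-\hat u\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:pde}}\label{app:pde}

For each upper bound, we approximate all waves $e^{i\kappa\xi\cdot x}$, $\xi\in\Sigma$, by complex combinations of one common set of real neurons, with error an arbitrarily high power of $1/\kappa$. We then integrate against $\mu$ and take real parts. This multiplies the errors and output weights by at most $\kappa^d$.

\begin{lemma}\label{lem:fekete}
Fix a compact semialgebraic set $Z\subset\R^d$. There are $O(\kappa^{\dim Z})$ points $z_j\in Z$ and continuous functions $L_j:Z\to[-1,1]$ such that
\[
\Bigl\|e^{i\rho z\cdot x}-\sum_jL_j(z)e^{i\rho z_j\cdot x}\Bigr\|_{C^k(\overline\Omega)}\lesssim e^{-\kappa}
\qquad(z\in Z,\ 0\le\rho\le R\kappa).
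\]
\end{lemma}

\begin{proof}
The Zariski closure of $Z$ has dimension $\dim Z$. So the real polynomials of degree at most $C\kappa$, restricted to $Z$, form a space of dimension $O(\kappa^{\dim Z})$. Choose Fekete nodes $z_j$, which maximize the modulus of the interpolation determinant. By Cramer's rule, their Lagrange functions satisfy $|L_j|\le1$ on $Z$. For large $C$, the function $e^{i\rho z\cdot x}$ is within $e^{-2\kappa}$ of its Taylor polynomial in $z$ of that degree, uniformly for complex $|x|\le2$. Interpolation reproduces the polynomial, and Cauchy's estimates in $x$ give the claim.
\end{proof}

\begin{lemma}\label{lem:oned}
Let $\sigma$ be non-oscillatory. There are $O(\kappa\log^2\kappa)$ univariate neurons with weights $O(\kappa)$ such that every $e^{i\rho t}$, $0\le\rho\le R\kappa$, is within $\kappa^{-s}$ in $C^k[-1,1]$ of a combination of them with coefficients $O(1)$.
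\end{lemma}

\begin{proof}
Fix an integer $p>A+k+s+2$. Let $\psi$ be the $p$-th finite difference of $\sigma$ with unit step. Since $\psi^{(j)}(t)$ is an average of $\sigma^{(j+p)}$ over $[t,t+p]$,
\[
|\psi^{(j)}(t)|\le C^{j+1}j!\,(1+|t|)^{A-p}.
\]
Hence $|\widehat\psi(y)|\lesssim e^{-c|y|}$. The function $\psi$ is the convolution of a B-spline with the nonzero integrable function $\sigma^{(p)}$, so $\widehat\psi\not\equiv0$. As $\psi$ is real, $|\widehat\psi|\ge c$ on some interval $[y_0,y_1]$ with $0<y_0<y_1$.

Replacing $\rho$ by $\max(\rho,\kappa^{-s-1})$ costs $O(\kappa^{-s-1})$. We can then choose $\lambda\lesssim\kappa$ from one geometric progression of length $O(\log\kappa)$ so that $y=\rho/\lambda\in[y_0,y_1]$. Poisson summation gives, for $\tau>0$,
\[
\tau\sum_{q\in\mathbb Z}e^{iyq\tau}\psi(\lambda t-q\tau)=\sum_{j\in\mathbb Z}\widehat\psi(y+2\pi j/\tau)\,e^{i(y+2\pi j/\tau)\lambda t}.
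\]
Take $\tau=1/(C\log\kappa)$ with $C$ large. In $C^k[-1,1]$, the terms with $j\ne0$ contribute $O(\kappa^{-s-1})$, and the terms with $|q\tau|>C\kappa$ contribute $O(\kappa^{k+A-p+1})$. Drop both and divide by $\widehat\psi(y)$. Each value of $\lambda$ uses $O(\kappa\log\kappa)$ neurons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
For the upper bound in part 1, apply Lemma~\ref{lem:fekete} with $Z=\Sigma$ and $\rho=\kappa$. Each resulting Sine neuron solves the equation.

For part 2, let $Z$ be the closure of $\{\xi/|\xi|:\xi\in\Sigma\setminus\{0\}\}$, which has dimension $D^*-1$. Lemma~\ref{lem:fekete} reduces all waves to $O(\kappa^{D^*-1})$ directions. Apply Lemma~\ref{lem:oned}, with a larger $s$, in each direction.

For part 3, choose $\varepsilon\in(0,1)$ so that the directions of $\Sigma\cap\{|\xi|\ge\varepsilon\}$ still form a set of dimension $D^*-1$. This is possible because countably many semialgebraic sets of lower dimension cannot cover the set of directions. A small smooth piece of this set contains $M\asymp\kappa^{D^*-1}$ directions that, together with their negatives, are $\Delta/(\varepsilon\kappa)$ apart. For corresponding frequencies $\xi_l\in\Sigma$ with $|\xi_l|\ge\varepsilon$, put
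\begin{equation}\label{eq:target}
u=M^{-1/2}\sum_{l=1}^M\cos(\kappa\,\xi_l\cdot x).
\end{equation}
This is a propagating solution. The points $\pm\kappa\xi_l$ are at least a constant apart, so integrating $u^2$ against a smooth majorant of the indicator of $\Omega$ gives $\|u\|\lesssim1$. Apply Theorem~\ref{thm:direct} with $\varepsilon\kappa$ in place of $\kappa$ and $\Gamma=R/\varepsilon$. It gives $\|u-\hat u\|\ge c$ whenever $C\gamma m\le M/2$.

The lower bound in part 1 is the classical Hankel rank argument. Fix a smooth probability density $\psi$ supported in $\frac12\Omega$. Take $u$ as in Eq.~\ref{eq:target}, now with $M\asymp\kappa^D$ frequencies in $\Sigma$ for which the points $\pm\kappa\xi_l$ are a large constant apart. The Gram matrix of the waves $e^{\pm i\kappa\xi_l\cdot x}$ in $L^2(\psi)$ then has spectrum in $[1/2,3/2]$. So the operator on $L^2(\psi)$ with kernel $u(x+y)$ has $2M$ singular values of size at least $1/(4\sqrt M)$. For a Sine network, the kernel $\hat u(x+y)$ has rank at most $2m+1$. If $2m+1\le M$, the Eckart--Young theorem gives
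\[
\tfrac1{16}\le\int|u-\hat u|^2\,(\psi*\psi)\lesssim\|u-\hat u\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:tanh}}

\begin{lemma}\label{lem:curve}
Let $\xi(\eta)\in\mathbb C^d$ be holomorphic for $|\eta|<300$, real for real $\eta$, and bounded by a fixed constant. There are $O(\kappa\log^2\kappa)$ real vectors $w_j$ of length $O(\kappa)$ with the following property. For every $\eta\in[-1,1]$, the wave $e^{i\kappa\xi(\eta)\cdot x}$ is within $\kappa^{-s}$ in $C^k(\overline\Omega)$ of a sum $\sum_j\alpha_je^{w_j\cdot x}$ with $|\alpha_j|\le\exp(C\kappa\log^3\kappa)$.
\end{lemma}

\begin{proof}
Put $\delta=(k+s+2)\log\kappa$ and $a=1/(8\delta)$. For $|z|\le1-a$, define
\[
f(z)=\frac{2z}{1+z^2},\qquad w(z)=\kappa\,\tan(f(z))\;\xi\bigl(-2-f(z)^2/\delta^2\bigr).
\]
We first bound $w$. We have $|f|\le2/a=16\delta$, so the argument of $\xi$ has modulus at most $258$. If $|\operatorname{Im}z|\ge1/10$, then
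\[
|\operatorname{Im}f|=\frac{2|\operatorname{Im}z|(1-|z|^2)}{|1+z^2|^2}\ge\frac a{20},
\]
and $|\tan f|\le\coth(a/20)\lesssim\delta$. Otherwise,
\[
|1+z^2|\ge1+|z|^2-2(\operatorname{Im}z)^2\ge0.98(1+|z|^2).
\]
Then $|f|\le1/0.98<\pi/2$ and $|\tan f|\lesssim1$. Thus $w$ is holomorphic near the closed disc, and $|w|\lesssim\kappa\delta$ on it. For real $z$, the vector $w(z)$ is real and has length $O(\kappa)$.

Given $\eta\in[-1,1]$, let $y\in(0,1)$ solve $2y/(1-y^2)=\delta\sqrt{2+\eta}$. The left side is increasing and exceeds $3\delta$ at $y=1-2a$, so $y\le1-2a$. Since $f(iy)=i\delta\sqrt{2+\eta}$,
\[
w(iy)=i\kappa\tanh\bigl(\delta\sqrt{2+\eta}\bigr)\,\xi(\eta).
\]
Therefore $e^{w(iy)\cdot x}$ is within $O(\kappa^{k+1}e^{-2\delta})=O(\kappa^{-s-1})$ of the desired wave in $C^k(\overline\Omega)$.

Take $p$ equally spaced nodes $z_j$ spanning $[-a/4,a/4]$, and put $w_j=w(z_j)$. These do not depend on $\eta$. Interpolate $z\mapsto e^{w(z)\cdot x}$ at the nodes and evaluate at $iy$. For complex $|x|\le2$, Hermite's remainder formula on the circle $|z|=1-a$ bounds the error by
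\[
\frac{e^{C\kappa\delta}}a\Bigl(\frac{1-7a/4}{1-5a/4}\Bigr)^p\le\frac{e^{C\kappa\delta-ap/2}}a .
\]
For $p=\lceil C'\kappa\delta^2\rceil$ with $C'$ large, this is at most $e^{-\kappa}$. Cauchy's estimates handle the derivatives in $x$. Finally, $|iy-z_j|\le1$ and the nodes are at least $a/(2p)$ apart. The Lagrange coefficients are thus at most $(2p/a)^p=\exp(O(\kappa\log^3\kappa))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tanh}]
By the uniformization theorem \cite[Theorem 0.1]{bm}, a compact subanalytic set is the image of a compact real analytic manifold of the same dimension under a real analytic map. Take small charts and rescale them. Then $\Sigma$ is covered by finitely many sets $\xi([-1,1]^D)$, where each $\xi$ is bounded and holomorphic on the polydisc of radius $300$, and is real at real points.

On this polydisc, $|e^{i\kappa\xi(\eta)\cdot x}|\le e^{C\kappa}$ for complex $|x|\le2$. Chebyshev interpolation in $\eta_2,\dots,\eta_D$, with $O(\kappa)$ nodes in each variable, therefore has error $O(e^{-\kappa})$ and polynomially bounded coefficients. This reduces all waves to those on $O(\kappa^{D-1})$ curves. Apply Lemma~\ref{lem:curve}, with a larger $s$, to each curve. We obtain a common set of $O(\kappa^D\log^2\kappa)$ real exponentials.

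It remains to replace each exponential by a neuron. For complex $y$ with $|y|\le T-1$, both
\[
\frac{e^T}2\Bigl(1+\tanh\frac{y-T}2\Bigr)=e^T\operatorname{sigmoid}(y-T)
\qquad\text{and}\qquad
e^T\log(1+e^{y-T})
\]
equal $e^y+O(e^{2|y|-T})$. Use $y=w_j\cdot x$ and $T=C\kappa\log^3\kappa$. For large $C$, the total error is $O(e^{-\kappa})$ for complex $|x|\le2$, and hence in $C^k(\overline\Omega)$. The constant terms go into $a_0$. Integrating against $\mu$ as in Appendix~\ref{app:pde} completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor}}

The upper bounds follow from Theorems~\ref{thm:pde} and~\ref{thm:tanh}, with $k=2$ and a larger $s$.

For the lower bounds, suppose $\gamma m\le c\kappa^{d-1}$ with $c$ small. In particular, $m\le\kappa^d$. Average part 1 of Lemma~\ref{lem:mask} over all rotations of a separated set with $\asymp\kappa^{d-1}$ points. This gives
\[
\int_{\Sp}\int_{-1}^1(1-Q)\,dt\,d\omega\le C\gamma m\,\kappa^{1-d}\le\frac1{4\|\chi\|_\infty}.
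\]
Apply Lemma~\ref{lem:test} with $F(\omega,t)=g_\kappa(t)$. Then $\|\varphi\|\lesssim\kappa^{(d-1)/2}$ and $\int\varphi\hat u=o(1)$. The estimate used for $z_l$ gives
\[
\Bigl|\int\varphi u\Bigr|=2\kappa^{(d-1)/2}\Bigl|\iint Q\,g_\kappa\cos(\kappa t+r\pi/2)\,dt\,d\omega\Bigr|\ge\tfrac25\,\kappa^{(d-1)/2}.
\]
Hence $v=\hat u-u$ satisfies $\|v\|\gtrsim1$.

We pass from the error to the loss by the standard Rellich argument; see \cite{melenk}. Integration by parts on the unit ball gives
\begin{align*}
\int_\Omega\bigl(|\nabla v|^2+\kappa^2v^2\bigr)
={}&\int_{\partial\Omega}\bigl((\partial_nv)^2-|\nabla_Tv|^2+\kappa^2v^2+(d-1)v\,\partial_nv\bigr)\\
&-\int_\Omega(\Delta v+\kappa^2v)\bigl(2x\cdot\nabla v+(d-1)v\bigr),
\end{align*}
where $\nabla_T$ is the tangential gradient. Since $v$ is real, $|\partial_nv-i\kappa v|^2=(\partial_nv)^2+\kappa^2v^2$. The boundary integral is therefore at most $C\kappa^2\mathcal L(\hat u)$. By Young's inequality, the last term is at most half the left side plus $C\kappa^2\mathcal L(\hat u)$. So $\mathcal L(\hat u)\gtrsim\|v\|^2\gtrsim1$. \qed

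\end{document}
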